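# A Lifetime PAC Bound for POMDPs without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully observable environment, a reinforcement learning (RL) agent can be near-optimal at all but polynomially many steps of one infinite run, with no resets and no mixing assumption. Known polynomial PAC bounds for partially observable environments are episodic, and they measure performance only from the initial belief. We give what we believe is the first lifetime guarantee for revealing POMDPs. Its bound is a polynomial in the problem parameters times $\log\log\min\{T,1/p_{\min}\}$, where $T\le\infty$ is the length of the run and $p_{\min}$ is the smallest nonzero probability in the dynamics. The agent is told neither number. The iterated logarithm is necessary even with two states and a known sensor, so the exact analogue of the PAC theorem for MDPs is false. Randomization is also necessary: deterministic agents can be forced to make $\Omega(\log T)$ mistakes.

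## 1 INTRODUCTION

Many agents never get to start over. A system that monitors one patient or maintains one machine has a single history, and it should act well given whatever has happened so far. Kakade (2003) formalized this as the *sample complexity of exploration*: the number of steps, over an infinite run, at which the agent's policy is more than $\epsilon$ worse than optimal from its current situation. For finite MDPs this number is polynomial in the problem parameters, whatever the transition probabilities are.

Guo, Doroudi and Brunskill (2016) set out to extend this theory to POMDPs. They obtained a polynomial bound for episodic problems with full-rank models in which every state can be reached in two steps. Later work removed the conditions on reachability and on the transitions, but kept the episodes. Whether POMDPs admit a guarantee of the original kind has, to our knowledge, remained open.

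Resets matter for more than exploration. With resets, small additive errors in the model are harmless, because unlikely histories contribute little to the value at the initial belief. In an infinite run, arbitrarily unlikely strings of observations do occur, and the agent is judged *after* they occur. The right action then depends on ratios of tiny probabilities. No fixed additive accuracy is enough.

We settle the question for revealing POMDPs, a class that includes those of Guo et al.

1. There is an algorithm that makes $\mathrm{poly}\cdot\log\log\min\{T,1/p_{\min}\}$ mistakes in $T\le\infty$ steps (Theorem 1). If the model's probabilities are $n$-bit numbers, the extra factor is $O(\log n)$.
2. The iterated logarithm cannot be removed. For deterministic algorithms the dependence is at least exponentially worse (Theorem 3).
3. A variant that is given no information about the dynamics makes finitely many mistakes, almost surely, in *every* finite POMDP (Theorem 2).

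The main step is to show that some predictor with a very short description tracks the true filter forever. Early in the run it uses a rounded copy of the model. Later it fits a model to the data. A rigidity property of nonnegative models then turns additive accuracy on short strings into multiplicative accuracy on long ones.

Our results concern sample complexity only. The algorithms are not computationally efficient, and we have not optimized the polynomial factor.

## 2 BACKGROUND AND RELATED WORK

Polynomial guarantees for MDPs without resets begin with Kearns and Singh (2002) and Brafman and Tennenholtz (2002). We use the criterion of Kakade (2003) and Strehl et al. (2009). Lattimore et al. (2013) extend it to finite and compact classes of general environments, with bounds nearly linear in the size of a cover. Theorem 3 shows that no finite uniform bound exists even for two-state POMDPs.

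For episodic POMDPs, Jin et al. (2020) removed the reachability and transition rank assumptions of Guo et al. (2016), and Liu et al. (2022) treated multi-step revealing models. Zhan et al. (2023), Chen et al. (2023) and Liu et al. (2023) extended these results to predictive state representations (Littman et al., 2001). Our assumption is a time-homogeneous form of the stability conditions in the last two of these papers.

Without resets, the algorithm of Even-Dar et al. (2005) needs time exponential in a horizon parameter. Regret bounds are known under mixing conditions (Azizzadenesheli et al., 2016; Xiong et al., 2022) or with a known observation model (Jafarnia-Jahromi et al., 2022; Russo et al., 2025). Even $\sqrt T$ regret allows a number of mistakes polynomial in $T$. Sharan et al. (2018) and Han et al. (2024) predict hidden Markov models without mixing. They bound average error, which does not make the number of large errors finite.

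We borrow several ideas. Exponential forgetting of the filter was proved under one-step observability by Golowich et al. (2023), and we prove the multi-step version that we need. Starting a finite window from the empirical state distribution appears in Sharan et al. (2018). Our forecaster balances bets as in defensive forecasting (Vovk et al., 2005). Our exploration test follows "knows what it knows" linear learning (Li et al., 2011). The rigidity lemma combines the equivalence test for weighted automata (Schützenberger, 1961) with a gap theorem of Jeronimo et al. (2013). The lower bounds use the change-point model of Shiryaev (1963), and iterated logarithms caused by an unknown scale go back at least to Farrell (1964).

## 3 PROBLEM SETTING

A POMDP has $S$ hidden states, $A$ actions and $Z$ observations, with $S,A,Z\ge2$. Let $X$ be the set of action–observation pairs. For $x=(a,z)$, the entry $M_x(s',s)$ is the probability that action $a$ in state $s$ leads to state $s'$ and observation $z$. Rewards are part of the observation, so the reward is a known function $r(x)\in[0,1]$. The matrices $M_x$ and the initial belief $b_0$ are unknown. Let $p_{\min}$ be the smallest nonzero entry of the $M_x$.

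For a word $w=x_1\cdots x_n$ and $v\in\mathbb R^S$, write
$$M_w=M_{x_n}\cdots M_{x_1},\qquad P(w|v)=\mathbf 1^\top M_wv,\qquad q_j(v)=(P(w|v))_{w\in X^j}.$$
A policy $\pi$ maps histories to distributions over actions, and $\pi(w)$ is the product of its action probabilities along $w$. From a belief $b$, the word $w$ has probability $\pi(w)P(w|b)$. A learning algorithm is itself a policy.

At time $t\ge0$ the history is $h_t=x_1\cdots x_t$, the hidden state is $s_t$, and $b_t$ is the true posterior of $s_t$. Let $\mathcal F_t=\sigma(h_t)$ and $\mathcal G_t=\sigma(h_t,s_0,\dots,s_t)$. For a discount $\gamma\in[0,1)$, the value of the algorithm at time $t$ is
$$V_t=(1-\gamma)\,\mathbb E\Big[\sum_{i\ge0}\gamma^i r(x_{t+1+i})\,\Big|\,\mathcal F_t\Big]\in[0,1].$$
Let $V^*(b)$ be the best value of any policy from belief $b$. Time $t$ is a *mistake* if $V_t<V^*(b_t)-\epsilon$. We write $\mathrm{Mis}(T)$ for the number of mistakes at times $t<T$.

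The seminorm
$$\|v\|_M=\sup_{\pi,n}\sum_{w\in X^n}\pi(w)|P(w|v)|$$
measures how visible $v$ is to an experiment of any length. It satisfies
$$|P(w|v)|\le\|v\|_M\le\|v\|_1,\qquad \sum_{w\in X^n}\pi(w)\|M_wv\|_M\le\|v\|_M. \tag{1}$$
The last inequality follows by concatenating policies, since the sum defining $\|v\|_M$ is nondecreasing in $n$.

**Assumption 1.** For some $m\ge1$ and $\alpha\in(0,1]$, every $v\in\mathbb R^S$ satisfies $\alpha\|v\|_M\le\|q_m(v)\|_1$.

This covers the standard cases.

- Suppose that, as in Guo et al. (2016), an observation is drawn from the new state through matrices $Z_a$ whose $S$-th singular values are at least $\sigma>0$. Then the assumption holds with $m=1$ and $\alpha=\sigma/\sqrt S$, because $\|Z_au\|_1\ge\sigma\|u\|_1/\sqrt S$ for all $u$. The transitions are unrestricted.
- The same calculation covers time-homogeneous $m$-step weakly revealing POMDPs (Liu et al., 2022), which may have more states than observations.
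- Every finite POMDP satisfies the assumption with $m=S$ and some $\alpha>0$. The spaces $\mathrm{span}\{\mathbf 1^\top M_w:|w|\le j\}$ stop growing by $j=S$, so the two seminorms have the same kernel.

## 4 ALGORITHM

The algorithm forecasts the distribution of the next $k$ symbols and plans optimistically from that forecast. It never identifies hidden states, so it has no need to align them across actions. Its parameters are
$$k=m+1,\quad N=|X|^k,\quad \zeta=\frac{\epsilon(1-\gamma)}8,\quad \xi=\frac\zeta A,\quad D=\xi^{-k}+\sqrt N,$$
$$\eta=\Big(\frac{\alpha\zeta}{100D^4}\Big)^2,\quad J=8N\log_2\frac D\eta,\quad n_0=\Big\lceil\frac{2D^4}{\eta^2}\log\frac{32N^2(J+1)}\delta\Big\rceil.$$

After every history, the algorithm picks a uniform action with probability $\zeta$. Each action therefore has probability at least $\xi$. Let $\pi_t$ be the algorithm's continuation after $h_t$, and put
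$$Y_t(w)=\frac{\mathbb 1\{x_{t+1}\cdots x_{t+|w|}=w\}}{\pi_t(w)}.$$
Then $\mathbb E[Y_t(w)|\mathcal G_t]=P(w|e_{s_t})$, where $e_s$ is a unit vector. The vector $Y_t=(Y_t(w))_{w\in X^k}$ is observed at time $t+k$, and
$$\mathbb E[Y_t|\mathcal F_t]=Q_t:=q_k(b_t)\in[0,1]^N.$$
Also $\|Y_t-Q\|_2\le D$ for every $Q\in[0,1]^N$.

### 4.1 Experts

A *model* $\theta=((M'_x)_{x\in X},\nu)$ consists of square matrices and a vector with entries in $[0,1]$, not necessarily normalized. Put $F_\theta(w)=\mathbf 1^\top M'_w\nu$. The *prediction of $\theta$ after $w$* is $(F_\theta(ww')/F_\theta(w))_{w'\in X^k}$, clipped to $[0,1]^N$.

An *expert* is a list of nonnegative integers
$$c=(S',L,R,u_1,u_2,n_1,\dots,n_{d'}),\qquad S',L,R\ge1,\quad d'=S'^2|X|+S'.$$
Its prior weight $\kappa_c$ is the product of $1/((j+1)(j+2))$ over the integers $j$ in the list. These weights sum to at most one.

The $n_i$ encode the entries of a model with $S'$ states: $0$ encodes zero, and $n_i\ge1$ encodes $\exp(-n_i/R)$. Put
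$$L_t=L\lceil\log_2(t+2)\rceil,\qquad T_0=2^{2^{u_1}},\qquad\varphi=2^{-u_2}.$$
The expert's output $Q^c_t$ is the prediction of the following model after the last $\min\{t,L_t\}$ symbols.

- **Phase 1 ($t<T_0$).** Use the encoded model. If $t>L_t$, replace its initial vector by the uniform distribution.
- **Phase 2 ($t\ge T_0$).** Let $n=t-2S'$ and $\widehat F_t(w)=\frac1n\sum_{i<n}Y_i(w)$. Use any model $\theta$ with $S'$ states and entries in $\{0\}\cup[\varphi,1]$ such that $|F_\theta(w)-\widehat F_t(w)|\le n^{-1/3}$ for all $|w|\le2S'$.

The expert outputs zero whenever this recipe is undefined. Here and below, all choices are made by fixed rules.

### 4.2 Forecasting

Let $\mathcal B_{c,t}$ be the Euclidean ball of radius $\eta$ around $Q^c_t$. The weights start at $\omega_{c,t}=\kappa_c$ for $t<k$. The forecast is
$$\widehat Q_t\in\arg\min_{Q\in[0,1]^N}\sum_c\omega_{c,t}\,\mathrm{dist}_2(Q,\mathcal B_{c,t})^2. \tag{2}$$
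Let $g_{c,t}$ be the vector from $\widehat Q_t$ to its nearest point in $\mathcal B_{c,t}$. When $Y_t$ arrives, set
$$\omega_{c,t+k}=\omega_{c,t}\Big(1+\frac{\langle g_{c,t},Y_t-\widehat Q_t\rangle}{4D^2}\Big). \tag{3}$$
An expert within $\eta$ of the forecast has $g_{c,t}=0$ and stakes nothing. Small errors therefore do not accumulate, as they would under likelihood weighting.

### 4.3 Exploration and Planning

The algorithm keeps a list of vectors $y_1,y_2,\ldots\in\mathbb R^N$, initially empty, and sets $G=\eta^2I+\sum_iy_iy_i^\top$. Time $t$ is *known* if $\|G^{-1/2}\widehat Q_t\|_\infty\le6$.

For POMDP dynamics $M'$, let $P'$ and $q'_j$ be the corresponding maps, and let $\mathcal R(M')\subseteq\mathbb R^N$ be the range of the linear map $q'_k$. The confidence set $\mathcal C$ consists of all finite POMDP dynamics $M'$ that satisfy Assumption 1 with the given $(m,\alpha)$ and have $\mathrm{dist}_2(y_i,\mathcal R(M'))\le\eta$ for all $i$.

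Extend the optimal value of $M'$ to signed vectors by
$$W_{M'}(v)=\sup_\pi\,(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{w=x_1\cdots x_n}\pi(w)P'(w|v)\,r(x_n).$$
The optimistic value of $q\in\mathbb R^{X^m}$ is
$$U(q)=\sup_{M'\in\mathcal C,\;v}\big\{W_{M'}(v)-\alpha^{-1}\|q'_m(v)-q\|_1\big\},$$
with $U=0$ if $\mathcal C$ is empty. For $Q\in\mathbb R^N$, let $Q[x]=(Q(xw))_{w\in X^m}$. The score of action $a$ is
$$\Phi_a(Q)=\sum_z\Big((1-\gamma)\,r(a,z)\,A^{-m}\langle\mathbf 1,Q[a,z]\rangle+\gamma\,U(Q[a,z])\Big).$$

**Algorithm 1.** Set $n=n_0$ and create $2N$ empty bins, one for each coordinate and sign. At each time $t$:

1. If a sample was started at time $t-k$, put $Y_{t-k}$ in its bin.
2. If that bin now holds $n$ vectors, let $y$ be their mean. Append $y$ to the list if $\|G^{-1/2}y\|_2\ge1$, and double $n$ otherwise. In both cases empty all bins.
3. Compute $\widehat Q_t$ by (2) and (3).
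4. If $t$ is unknown and no sample is pending, start a sample. Assign it to a bin $(i,\pm)$ with $\pm(G^{-1/2}\widehat Q_t)_i>6$.
5. With probability $1-\zeta$ take an action maximizing $\Phi_a(\widehat Q_t)$. Otherwise take a uniform action.

Starting a sample only records data. We write $\mathcal C_t$ and $U_t$ for the objects used in step 5.

## 5 THEORY

### 5.1 PAC Theorem Setup

Let $\epsilon,\delta\in(0,1)$ and $1\le T\le\infty$. Define
$$\ell=\log\log\big(16+\min\{T,1/p_{\min}\}\big),\qquad \Gamma=\frac1\alpha\Big(\frac{AZ}{\epsilon(1-\gamma)}\Big)^m.$$
For fixed $m$, the quantity $\Gamma$ is polynomial in the problem parameters. The proofs also use
$$d=S^2|X|+S,\qquad B=\frac{(|X|/\xi)^m}\alpha,\qquad \iota=\frac\eta{2\sqrt N},\qquad\Lambda=\log\frac{SB}{\iota\delta}.$$
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### 5.2 PAC Theorem

**Theorem 1.** *Under Assumption 1, for each $T\le\infty$, with probability at least $1-\delta$, Algorithm 1 satisfies*
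$$\mathrm{Mis}(T)\le\Gamma^{C}S^2\big(S^2\log S+\log(1/\delta)+\ell\big).$$
*The algorithm does not use $S$, $T$ or $p_{\min}$.*

Knowledge of $m$ and $\alpha$ can also be dropped, at a cost exponential in the effective horizon.

**Theorem 2.** *There is an algorithm, depending only on $A,Z,r,\epsilon,\gamma$, for which $\mathrm{Mis}(\infty)<\infty$ almost surely in every finite POMDP. If Assumption 1 holds with $m=S$ and constant $\alpha$, then for each $T\le\infty$ and each $\delta$, with probability at least $1-\delta$,*
$$\mathrm{Mis}(T)\le C'S^2\big(S^2\log S+\log(1/(\alpha\delta))+\ell\big),$$
*where $C'$ depends only on $A,Z,\epsilon,\gamma$.*

The dependence on $T$ and $p_{\min}$ is optimal. Call an action an *error* if taking it and then acting optimally has value below $V^*(b_t)-\epsilon$.

**Theorem 3.** *Let $\epsilon<(1-\gamma)/8$. There are two families of POMDPs, indexed by $p\in(0,1/2]$, with $S=A=Z=2$, $m=\alpha=1$ and $p_{\min}\ge p/4$, such that the following hold for every algorithm and all sufficiently large $T$.*

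*(a) In the first family, some $p\ge1/T$ gives $\mathrm{Mis}(T)>\frac12\log\log T$ with probability above $1/2$. The transition and observation matrices of this family are invertible, with bounded condition numbers.*

*(b) In the second family, some $p\ge1/T$ gives more than $c_\gamma\log T$ errors before time $T$ with probability above $1/2$, where $c_\gamma>0$ depends only on $\gamma$. For a deterministic algorithm, every error is a mistake.*

Part (b) explains why Algorithm 1 never stops randomizing. An occasional poor action is allowed by the value-based PAC criterion, and under Assumption 1 it is unavoidable.

The upper bounds rest on six lemmas, proved in Appendix C. Lemmas 1, 3 and 4 hold for any $k\ge1$, any $\eta\in(0,1]$, and any agent that always gives each action probability at least $\xi$. We begin by showing that the filter forgets exponentially fast, uniformly over its starting point.

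**Lemma 1 (forgetting).** *Let $L_\star=m\lceil16S^9B^{16}\rceil$, let $j\ge1$, $t\ge jL_\star$ and $\delta'\in(0,1)$. Let $w$ be the last $jL_\star$ symbols of $h_t$, and let $s=s_{t-jL_\star}$. With probability at least $1-2\delta'$, simultaneously for all beliefs $\nu$ with $\nu(s)\ge\delta'/S$ and all words $w'$,*
$$\Big|\frac{P(ww'|\nu)}{P(w|\nu)}-P(w'|b_t)\Big|\le\frac{B^4S^2}{4^j\,\delta'^4}.$$

The next lemma controls the probabilities of rare strings. It does not require the parameters to be identifiable.

**Lemma 2 (rigidity).** *There is a number $\chi\ge d$, depending only on $S$ and $|X|$, with $\log\chi=O(d\log S)$ and the following property. Let $\theta,\theta'$ be models with $S$ states and entries in $\{0\}\cup[\varphi,1]$, and let $K\ge2/\varphi$ be an integer. If $|F_\theta(w)-F_{\theta'}(w)|\le K^{-\chi}$ for all $|w|\le2S$, then every word $w$ satisfies*
$$e^{-4(|w|+1)/(K\varphi)}F_\theta(w)\le F_{\theta'}(w)\le e^{4(|w|+1)/(K\varphi)}F_\theta(w).$$

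Reaching this accuracy can take doubly exponentially many steps. That is affordable, because Phase 1 can bridge $T_0$ steps with a description whose length grows only as $\log\log T_0$.

**Lemma 3 (a short accurate expert).** *There is an expert $c$ with $\log(1/\kappa_c)=O(d(d\log S+\Lambda+\ell))$ such that, with probability at least $1-\delta/4$, $\|Q^c_t-Q_t\|_2\le\eta$ for all $t<T$.*

The forecaster pays only for the description length of this expert.

**Lemma 4 (forecast errors).** *Fix an expert $c$. With probability at least $1-\delta/4$, if $\|Q^c_t-Q_t\|_2\le\eta$ for all $t<T$, then the number of $t<T$ with $\|\widehat Q_t-Q_t\|_2>3\eta$ is at most*
$$K_f=\frac{8kD^2}{\eta^2}\log\frac{4k}{\kappa_c\delta}.$$

The last two lemmas turn accurate forecasts into good actions.

**Lemma 5 (unknown times).** *The list never has more than $J$ vectors. With probability at least $1-\delta/4$, both of the following hold. First, $M\in\mathcal C_t$ for all $t$. Second, if at most $K_f$ times $t<T$ have $\|\widehat Q_t-Q_t\|_2>3\eta$, then the number of unknown times $t<T$ is at most*
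$$2kN(J+3)\max\{n_0,\,2K_fD/\eta\}.$$

**Lemma 6 (optimism).** *Suppose that $M\in\mathcal C_t$, time $t$ is known, and $\|\widehat Q_t-Q_t\|_2\le3\eta$. Write $U_t[b]=U_t(q_m(b))$. Then $V^*(b)\le U_t[b]\le A^m/\alpha$ for every belief $b$, and*
$$(1-\zeta)U_t[b_t]\le\zeta+\mathbb E\big[(1-\gamma)r(x_{t+1})+\gamma U_t[b_{t+1}]\,\big|\,\mathcal F_t\big].$$

**Proof of Theorem 1.** Call $t$ *bad* if a hypothesis of Lemma 6 fails or the list changes at time $t$. This event is in $\mathcal F_t$. Put $\bar U=A^m/\alpha$. Let $\Delta_t=\bar U$ at bad times, and $\Delta_t=U_t[b_t]-V_t$ otherwise. Then
$$0\le V^*(b_t)-V_t\le\Delta_t\le\bar U.$$

Suppose $t$ is not bad. Either $t+1$ is bad or $U_{t+1}=U_t$, so $U_t[b_{t+1}]-V_{t+1}\le\Delta_{t+1}$. Subtract the identity $V_t=\mathbb E[(1-\gamma)r(x_{t+1})+\gamma V_{t+1}|\mathcal F_t]$ from the inequality in Lemma 6. Since $V_t\le1$, this gives
$$(1-\zeta)\Delta_t\le2\zeta+\gamma\,\mathbb E[\Delta_{t+1}|\mathcal F_t].$$
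Set $\beta=1-\gamma/(1-\zeta)\ge\frac78(1-\gamma)$. Then $2\zeta/(1-\zeta)\le\beta\epsilon/2$, so the counting lemma of Appendix B.2 applies. With probability at least $1-\delta/4$,
$$\mathrm{Mis}(T)\le\frac{4\bar U}{\beta\epsilon}\Big(1+\#\{\text{bad }t<T\}+\frac1\beta\log\frac4\delta\Big).$$
By Lemmas 3–5, with probability at least $1-3\delta/4$, the number of bad times before $T$ is at most
$$K_f+J+2kN(J+3)\max\{n_0,\,2K_fD/\eta\}.$$
Each of $k,N,D,B,J,\bar U,1/\eta,1/(\beta\epsilon)$ and $d/S^2$ is at most $\Gamma^{O(1)}$. Substituting the bound on $\log(1/\kappa_c)$ from Lemma 3 proves the theorem. ∎

**Proof of Theorem 2.** Keep $\zeta$ and $\xi$. Choose $k\ge1$ with $\gamma^k\le\zeta$, define $N$ and $D$ from this $k$, and let $\eta=\zeta/(3\sqrt N)$. Run only steps 3 and 5 of Algorithm 1, with the score
$$\Phi_a(Q)=\max_{\pi\text{ starting with }a}\ \sum_{w=x_1\cdots x_k}\pi(w)Q(w)\,(1-\gamma)\sum_{i=1}^k\gamma^{i-1}r(x_i).$$
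This score is 1-Lipschitz in $\ell_1$. The optimal value of action $a$ exceeds $\Phi_a(Q_t)$ by an amount in $[0,\zeta]$.

Call $t$ bad if $\|\widehat Q_t-Q_t\|_2>3\eta$. At other times the greedy action loses at most $3\zeta$, and randomization loses at most $\zeta$ more. At those times $\Delta_t=V^*(b_t)-V_t$ therefore satisfies
$$\Delta_t\le(1-\gamma)\epsilon/2+\gamma\,\mathbb E[\Delta_{t+1}|\mathcal F_t].$$
Apply the counting lemma with $\beta=1-\gamma$ and $\bar U=1$, and apply Lemmas 3 and 4 with $m=S$. This gives the bound. The algorithm does not depend on $\delta$, so letting $\delta\to0$ gives almost sure finiteness. ∎

## 6 CONCLUSION

Revealing POMDPs can be learned in the original PAC sense, along one trajectory and without any condition on the transitions. Compared with MDPs, the bound must contain one new term, $\log\log\min\{T,1/p_{\min}\}$. This term is the cost of not knowing how rare a hidden event is before it has happened.

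The best polynomial factor remains open. We also do not know whether deterministic agents can attain the iterated logarithm when every action is revealing, since the family in Theorem 3(b) has an action that reveals nothing.

## A Appendix Overview

Appendix B contains two general tools. Appendix C proves Lemmas 1–6, and Appendix D proves Theorem 3. We use the Azuma–Hoeffding inequality throughout. We also use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$.

## B Helper Lemmas

### B.1 Gap Lemma

The following is a special case of Theorem 1 of Jeronimo et al. (2013), slightly weakened.

*Let a nonempty compact box in $\mathbb R^n$, $n\ge2$, be defined by $2n$ linear inequalities. Let $g$ be a polynomial of degree at most $f$, where $f\ge2$ is even. Suppose all coefficients of $g$ and of the inequalities are integers of absolute value at most $H$, with $H\ge6n$. Then the minimum of $g$ on the box is zero or has absolute value at least $(16Hf^n)^{-n(2f)^n}$.*

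### B.2 Counting Lemma

*Let $\Delta_t\in[0,\bar U]$ and the events "$t$ is bad" be adapted to $(\mathcal F_t)$, and let $\beta\in(0,1]$. Suppose that $\Delta_t\le\beta\epsilon/2+(1-\beta)\mathbb E[\Delta_{t+1}|\mathcal F_t]$ whenever $t$ is not bad. With probability at least $1-\delta/4$, for all $T\le\infty$,*
$$\#\{t<T:\Delta_t>\epsilon\}\le\frac{4\bar U}{\beta\epsilon}\Big(1+\#\{\text{bad }t<T\}+\frac1\beta\log\frac4\delta\Big).$$

*Proof.* Put $y_t=(\Delta_t-\epsilon/2)_+/\bar U\in[0,1]$ and $\bar y_t=\mathbb E[y_{t+1}|\mathcal F_t]$. Then
$$y_t\le(1-\beta)\bar y_t+\mathbb 1\{t\text{ bad}\}.$$
By convexity,
$$\mathbb E[e^{-\beta y_{t+1}}|\mathcal F_t]\le1-(1-e^{-\beta})\bar y_t\le e^{-\beta(1-\beta/2)\bar y_t}.$$
Ville's inequality now shows that, with probability at least $1-\delta/4$, every finite $T$ satisfies
$$(1-\beta/2)\sum_{t<T}\bar y_t\le\sum_{t<T}y_t+1+\beta^{-1}\log(4/\delta).$$
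Since $1-\beta\le(1-\beta/2)^2$, it follows that
$$\frac\beta2\sum_{t<T}y_t\le1+\beta^{-1}\log(4/\delta)+\#\{\text{bad }t<T\}.$$
Each time with $\Delta_t>\epsilon$ has $y_t>\epsilon/(2\bar U)$. The case $T=\infty$ follows by taking limits. ∎

## C Main Lemmas

### C.1 Proof of Lemma 1

Put $|v|=\|q_m(v)\|_2$. Assumption 1 and the bound $\|q_m(v)\|_1\le A^m\|v\|_M$ give
$$B^{-1}|v|\le\|v\|_M\le B|v|.$$
Let $\mathcal V$ be the quotient of $\mathbb R^S$ by the common kernel. It is a Euclidean space, and we fix an orthonormal basis $(f_i)$ of at most $S$ vectors. By (1), each $M_w$ acts on $\mathcal V$.

Let $\sigma_1(w)\ge\sigma_2(w)$ be the two largest singular values of this map, with $\sigma_2=0$ if $\dim\mathcal V=1$. Put $\psi(w)=\sqrt{\sigma_1(w)\sigma_2(w)}$. Since $\psi(w)^2$ is the norm of the second exterior power of $M_w$, we have $\psi(ww')\le\psi(w)\psi(w')$. For every $\pi$ and $n$, (1) gives
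$$\sum_{|w|=n}\pi(w)\sigma_1(w)\le\sum_i\sum_{|w|=n}\pi(w)|M_wf_i|\le SB^2. \tag{4}$$

**Contraction.** Let $\pi$ give every action probability at least $\xi$, and put $I=L_\star/m$. Define signed measures $\mu_i(w)=\pi(w)P(w|f_i)$ on $X^{L_\star}$. The measure $\mu=\sum_i|\mu_i|$ has mass at most $SB$.

For a shorter word $w$, let $\mu(w)$ and $\mu_i(w)$ denote prefix marginals. The formula $\mu_i(w)=\pi(w)P(w|f_i)$ still holds. The ratios $H_i(w)=\mu_i(w)/\mu(w)$, with $0/0=0$, are martingales under $\mu$, and $\sum_iH_i^2\le1$.

Martingale increments are orthogonal. Hence one of the $I$ blocks of length $m$, starting at some position $n$, satisfies
$$\sum_i\sum_{|w|=n,\,|w'|=m}\mu(ww')\big(H_i(ww')-H_i(w)\big)^2\le SB/I.$$
By Cauchy–Schwarz, the same sum with absolute values in place of squares is at most $S^{3/2}B/\sqrt I$.

Fix $w$ of length $n$. The matrix with entries
$$P(w'|M_wf_i)=\frac{\mu(ww')}{\pi(ww')}H_i(ww'),$$
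indexed by $(w',i)$, has the singular values of $M_w$ on $\mathcal V$. Replacing $H_i(ww')$ by $H_i(w)$ gives a matrix of rank at most one. So $\sigma_2(w)$ is at most the entrywise $\ell_1$ distance between the two matrices. Using $\pi(w)/\pi(ww')\le\xi^{-m}\le B$, we obtain
$$\sum_{|w|=n}\pi(w)\sigma_2(w)\le S^{3/2}B^2/\sqrt I.$$
With (4) and Cauchy–Schwarz, this gives $\sum_{|w|=n}\pi(w)\psi(w)\le S^{5/4}B^2I^{-1/4}$.

By submultiplicativity and (4), extending the words to length $L_\star$ multiplies this bound by at most $SB^2$. The result is at most $S^{9/4}B^4I^{-1/4}\le1/2$. Iterating,
$$\sum_{|w|=jL_\star}\pi(w)\psi(w)\le2^{-j}. \tag{5}$$

**Comparing filters.** Let $b=b_{t-jL_\star}$. Given the history at that time, $s$ has law $b$. So $b(s)<\delta'/S$ with probability at most $\delta'$.

Given $\mathcal G_{t-jL_\star}$, the window has law $\pi(w)P(w|e_s)$, where $\pi$ is the agent's continuation. By (5), the event $P(w|e_s)<\delta'2^j\psi(w)$ has probability at most $\delta'$. Suppose neither event occurs.

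The functionals $\mathbf 1^\top$ and $P(w'|\cdot)$ have norm at most $B$ on $\mathcal V$, and $|b|,|\nu|\le B$. The exterior power therefore bounds the following $2\times2$ determinant:
$$|P(ww'|\nu)P(w|b)-P(ww'|b)P(w|\nu)|\le B^4\psi(w)^2\le\frac{B^4P(w|e_s)^2}{4^j\delta'^2}.$$
Divide by $P(w|b)P(w|\nu)\ge(\delta'/S)^2P(w|e_s)^2$, which is almost surely positive. Since $P(w'|b_t)=P(ww'|b)/P(w|b)$, the lemma follows. ∎

### C.2 Proof of Lemma 2

Let $W\le2|X|^{2S}$ be the number of words of length at most $2S$. Enclose $(\theta,\theta')$ in a box in $\mathbb R^{2d}$ as follows. Hold each zero entry at zero. Let each nonzero entry range over an interval $[i/K,(i+1)/K]\subseteq[0,1]$, with $i$ an integer, that contains it. On this box consider
$$g(\theta_1,\theta_2)=\sum_{|w|\le2S}\big(F_{\theta_1}(w)-F_{\theta_2}(w)\big)^2.$$
This polynomial has degree at most $4S+2$ and integer coefficients of size at most $4WS^{4S+2}$.

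Apply the gap lemma with $H=\max\{K,4WS^{4S+2},12d\}$. Because $K\ge2$, the minimum of $g$ is zero or at least $K^{-\chi_0}$, where $\chi_0=\exp(O(d\log S))$ does not depend on $K$. Set $\chi=\chi_0+\log_2W+d$. Then
$$g(\theta,\theta')\le WK^{-2\chi}<K^{-\chi_0}.$$
So the minimum is zero, and it is attained at some $(\theta_1,\theta_2)$ in the box.

The difference $F_{\theta_1}(w)-F_{\theta_2}(w)$ is a fixed linear functional of $(M^{(1)}_w\nu_1,M^{(2)}_w\nu_2)\in\mathbb R^{2S}$. Consider the span of these vectors over $|w|\le j$. Once it fails to grow with $j$ it is invariant under every letter, so it stops growing by $j=2S$. Hence $F_{\theta_1}=F_{\theta_2}$ on all words.

Within the box, a nonzero entry has relative change at most $1/(K\varphi)\le1/2$. It therefore changes by a factor between $e^{-2/(K\varphi)}$ and $e^{2/(K\varphi)}$. Each $F_\theta(w)$ is a homogeneous polynomial of degree $|w|+1$ with nonnegative coefficients. Comparing $\theta$ with $\theta_1$, and $\theta_2$ with $\theta'$, gives the claim. ∎

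### C.3 Proof of Lemma 3

Take $S'=S$. It suffices to make each coordinate of $Q^c_t$ accurate to $2\iota$.

**Windows.** Put
$$j_1=\lceil\log_2(48/\delta)\rceil,\qquad\delta_t=(t+2)^{-j_1},\qquad L=L_\star\big(2j_1+\lceil\log_2(B^2S/\iota)\rceil\big).$$
Then $\sum_t3\delta_t\le\delta/4$ and $\log L=O(\Lambda)$. By Lemma 1 with $\delta'=\delta_t$, the following holds at each $t>L_t$, except with probability $2\delta_t$.

> $(\ast)$ For every belief $\nu$ with $\nu(s_{t-L_t})\ge\delta_t/S$, the prediction of $(M,\nu)$ after the last $L_t$ symbols is within $\iota$ of $Q_t$ in each coordinate.

In particular, $(\ast)$ applies to the uniform distribution. For $t\le L_t$, the prediction of $(M,b_0)$ after $h_t$ equals $Q_t$.

**Phase 1.** We choose $u_1$ later. Given it, put
$$L^+=L_{T_0}+k+1,\qquad R=\lceil8L^+/\iota\rceil,\qquad\tau=\frac{\iota\,\delta_{T_0}}{8S^2ZA^kL^+}.$$
Encode each entry $y<\tau$ of $(M,b_0)$ by $0$. Encode each other entry by $\max\{1,\lceil R\log(1/y)\rceil\}$, which represents a number in $[e^{-1/R}y,y]$. These integers and $R$ are all at most $\exp(O(\Lambda+u_1))$.

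Fix $t<T_0$, and let $n=\min\{t,L_t\}$. Let $\nu=b_0$ if $t\le L_t$, and let $\nu$ be uniform otherwise. Let $F=P(\cdot|\nu)$. Let $F^\circ$ be the same function after the entries encoded by $0$ are deleted, and let $\widetilde F$ be the expert's function. On words of length at most $n+k$,
$$(1-\iota/8)F^\circ\le\widetilde F\le F^\circ\le F.$$

Put $E(w)=\sum_{w'\in X^k}(F-F^\circ)(ww')$. Deleting entries leaves the dynamics substochastic, so also $(F-F^\circ)(w)\le E(w)$.

Under any policy, a run of length $n+k$ uses a deleted entry with probability at most $L^+SZ\tau$. Apply this to the agent's continuation $\pi=\pi_{t-n}$ followed by $k$ uniform actions. This gives
$$\sum_{|w|=n}\pi(w)E(w)\le A^kL^+SZ\tau.$$
Given $\mathcal F_{t-n}$, the window $w$ has probability at most $S\pi(w)F(w)$. So $E(w)>\iota F(w)/8$ with probability at most $\delta_{T_0}\le\delta_t$.

Outside this event, both $F(w)-\widetilde F(w)$ and $F(ww')-\widetilde F(ww')$ lie in $[0,\iota F(w)/4]$. The ratios $\widetilde F(ww')/\widetilde F(w)$ and $F(ww')/F(w)$ then differ by at most $\iota$. Together with $(\ast)$, this shows that the expert is accurate at time $t$, except with probability $3\delta_t$.

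If $T\le1/p_{\min}$, take the least $u_1$ with $T_0\ge T$, and take $u_2=0$. Then $u_1=O(\ell)$ and Phase 2 is not needed.

**Phase 2.** Now suppose $T>1/p_{\min}$. Put $\rho=(\xi p_{\min})^S$ and $u_2=\lceil\log_2(4S/\rho)\rceil$, so that $\varphi\le\rho/(4S)$. Let $n=t-2S$, let $W$ be as in C.2, and put
$$K_t=\lceil16(L_t+k+1)/(\varphi\iota)\rceil.$$
We need the following for all $t\ge T_0$:
$$n\ge\max\{16S^2,4^6\},\quad L_t\le t-\sqrt n,\quad\delta_t\le\varphi,\quad6SWe^{-\varphi^4n^{1/3}}\le\delta_t,\quad2n^{-1/3}\le K_t^{-\chi}. \tag{6}$$
We have $\log K_t=O(\Lambda+u_2+\log\log t)$ and $\log\log t\le\sqrt{\log t}$. So the last condition holds once $\log t\ge C\chi^2(\Lambda+u_2)$. For large $C$, this threshold also gives $\varphi^4\ge t^{-1/12}$ and $\max\{S,L\}\le t^{1/4}$, and it makes $j_1$ and $\log(6SW)$ at most $\log t$. The other conditions follow. Since $\log u_2=O(\Lambda+\ell)$, we can take
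$$u_1=O(d\log S+\Lambda+\ell).$$

Fix $t\ge T_0$. Draw an edge $s\to s'$ when some $M_x(s',s)>0$. Given $\mathcal G_i$, each edge out of $s_i$ is followed with probability at least $\xi p_{\min}$. So any given state reachable from $s_i$ is visited during times $i,\dots,i+S-1$ with conditional probability at least $\rho$. We use three events.

1. At time $\lfloor\sqrt n\rfloor$ the state lies in a closed strongly connected class $\mathcal K$. This fails with probability at most $\exp(-\rho\lfloor\sqrt n/S\rfloor)$.
2. Each state of $\mathcal K$ is visited at least $\varphi n$ times during $[\lfloor\sqrt n\rfloor,n)$. This interval contains at least $n/(2S)$ disjoint blocks of length $S$. Given event 1, Azuma–Hoeffding bounds the failure probability by $S\exp(-\rho^2n/(4S))$.
3. Every $|w|\le2S$ satisfies $|\widehat F_t(w)-\frac1n\sum_{i<n}P(w|e_{s_i})|\le\frac12n^{-1/3}$. Split the sum by the residue of $i$ modulo $2S$. Each part is a martingale with increments bounded by $\xi^{-2S}$. The failure probability is at most $4SW\exp(-\xi^{4S}n^{1/3}/(32S^2))$.

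Each of the three exponents has magnitude at least $\varphi^4n^{1/3}$. By (6), all three events hold except with probability $\delta_t$.

On these events, let $\nu_t$ be the empirical distribution of $s_i$ over $\lfloor\sqrt n\rfloor\le i<n$. It is at least $\varphi$ on $\mathcal K$ and zero elsewhere. It is within $2/\sqrt n\le\frac12n^{-1/3}$ in $\ell_1$ of the empirical distribution over all $i<n$. Since also $\varphi\le p_{\min}$, the model $(M,\nu_t)$ meets the expert's constraints.

The expert therefore finds a model, and that model agrees with $(M,\nu_t)$ to within $2n^{-1/3}\le K_t^{-\chi}$ on words of length at most $2S$. By Lemma 2, the two agree within a factor $e^{\pm\iota/4}$ on all words of length at most $L_t+k$. Their predictions differ by at most $e^{\iota/2}-1\le\iota$ in each coordinate.

Finally, (6) gives $s_{t-L_t}\in\mathcal K$ and $\nu_t(s_{t-L_t})\ge\delta_t$. Statement $(\ast)$ holds simultaneously for all starting beliefs, so it applies to $\nu_t$ even though $\nu_t$ depends on the run. The expert is again accurate at time $t$, except with probability $3\delta_t$.

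**Description length.** The expert consists of $d+5$ integers, each at most $\exp(O(d\log S+\Lambda+\ell))$. This bounds $\log(1/\kappa_c)$ as claimed, and a union bound over $t$ finishes the proof. ∎

### C.4 Proof of Lemma 4

Projection onto $[0,1]^N$ does not increase the distance to any $Q^c_t$. So $\widehat Q_t$ minimizes the differentiable function in (2) over all of $\mathbb R^N$, and therefore $\sum_c\omega_{c,t}g_{c,t}=0$. It follows that (3) preserves the total weight. The relative change of a weight in (3) is at most $1/4$ in size, so all weights stay in $(0,1]$.

Fix $c$. Write $g=g_{c,t}$, and let $u$ be its relative change in (3). If $Q_t\in\mathcal B_{c,t}$, the projection inequality for convex sets gives $\langle g,Q_t-\widehat Q_t\rangle\ge\|g\|_2^2$. Using $1/(1+u)\le1-u+2u^2$, we get
$$\mathbb E\Big[\frac1{1+u}\,\Big|\,\mathcal F_t\Big]\le1-\frac{\|g\|_2^2}{4D^2}+\frac{\|g\|_2^2}{8D^2}\le\exp\Big(-\frac{\|g\|_2^2}{8D^2}\Big).$$
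Along each residue class of $t$ modulo $k$, consider
$$\frac{\kappa_c}{\omega_{c,t}}\exp\Big(\frac1{8D^2}\sum_{i<t,\ i\equiv t}\|g_{c,i}\|_2^2\Big),$$
stopped at the first time in the class with $Q_t\notin\mathcal B_{c,t}$. This is a nonnegative supermartingale started at 1.

With probability at least $1-\delta/4$, all $k$ of these processes stay below $4k/\delta$. Suppose also that the expert is accurate before $T$. Since $\omega_{c,t}\le1$, we obtain
$$\sum_{t<T}\|g_{c,t}\|_2^2\le8kD^2\log\frac{4k}{\kappa_c\delta}.$$
Each $t<T$ with $\|\widehat Q_t-Q_t\|_2>3\eta$ has $\|g_{c,t}\|_2>\eta$. ∎

### C.5 Proof of Lemma 5

Each appended vector has norm at most $D$ and at least doubles $\det G$. After $j$ appends, $2^j\le(1+jD^2/\eta^2)^N$. With $x=j/N$ and $N\le D^2$, this gives $2^x\le(1+x)(D/\eta)^4$. Since $1+x\le2^{x/2}$ for $x\ge6$, we conclude that $j\le J$.

Call the period between two emptyings of the bins an *epoch*. An epoch is identified by the number $j\le J$ of earlier appends and the number $i$ of earlier doublings. Within it, $G$ and $n=2^in_0$ are fixed.

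The samples assigned to a given bin start at stopping times at least $k$ apart. Their errors $Y_t-Q_t$ are therefore martingale differences of norm at most $D$. Apply Azuma–Hoeffding to each coordinate. The bin fills with a mean error of norm above $\eta$ with probability at most $2N\exp(-n\eta^2/(2D^4))$. Summing over all bins and all $(j,i)$ gives at most
$$8N^2(J+1)\exp\big(-n_0\eta^2/(2D^4)\big)\le\delta/4.$$

Suppose this never happens. Each appended vector is then within $\eta$ of an average of vectors $Q_t\in\mathcal R(M)$. So $M\in\mathcal C_t$ for all $t$.

Now suppose a bin fills before time $T$ with $n\ge K_fD/\eta$. Its mean $y$ differs from the mean of the corresponding forecasts by at most $\eta+3\eta+K_fD/n\le5\eta$. Since $\|G^{-1/2}\|\le1/\eta$, the bin's signed coordinate of $G^{-1/2}y$ is at least $6-5=1$. So $y$ is appended and $n$ is not doubled.

Hence $n\le n_{\max}=\max\{n_0,2K_fD/\eta\}$ before time $T$. The values of $n$ over the epochs begun before $T$ sum to at most $(J+3)n_{\max}$. An epoch starts at most $2Nn$ samples, and each unknown time falls in the $k$ steps of some sample. ∎

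### C.6 Proof of Lemma 6

Every $M'\in\mathcal C_t$ satisfies
$$|W_{M'}(v)-W_{M'}(\bar v)|\le\|v-\bar v\|_{M'}\le\alpha^{-1}\|q'_m(v)-q'_m(\bar v)\|_1. \tag{7}$$
Optimizing separately after each first symbol gives the Bellman equation, also for signed $v$:
$$W_{M'}(v)=\max_a\sum_z\big((1-\gamma)r(a,z)P'(a,z|v)+\gamma W_{M'}(M'_{a,z}v)\big). \tag{8}$$

From its definition and (7), $U=U_t$ is positively homogeneous and $\alpha^{-1}$-Lipschitz in $\ell_1$, with $U(0)=0$. It also satisfies $U(q'_m(v))\ge W_{M'}(v)$ for all $M'\in\mathcal C_t$. Taking $M'=M$ and using $\|q_m(b)\|_1=A^m$ proves the first claim. Each $\Phi_a$ is $\alpha^{-1}$-Lipschitz in $\ell_1$ as well.

Let $u=G^{-1}\widehat Q_t$. Since $t$ is known,
$$\widehat Q_t=\eta^2u+\sum_i\langle y_i,u\rangle y_i,\qquad\eta^2\|u\|_2^2+\sum_i\langle y_i,u\rangle^2\le36N.$$
Fix $M'\in\mathcal C_t$. By Cauchy–Schwarz, $\mathrm{dist}_2(\widehat Q_t,\mathcal R(M'))\le6\eta\sqrt{N(J+1)}$. So some $\bar v$ satisfies
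$$\|q'_k(\bar v)-Q_t\|_1\le\rho:=9\eta N\sqrt{J+1}.$$
Fixing the last action and summing over the last observation gives $\|q'_m(\bar v)-q_m(b_t)\|_1\le\rho$. By (7) and (8), every $v$ satisfies
$$\begin{aligned}W_{M'}(v)-\alpha^{-1}\|q'_m(v)-q_m(b_t)\|_1&\le W_{M'}(\bar v)+\rho/\alpha\\&\le\max_a\Phi_a(q'_k(\bar v))+\rho/\alpha\\&\le\max_a\Phi_a(Q_t)+2\rho/\alpha.\end{aligned}$$
Take the supremum over $M'$ and $v$. The greedy action $\hat a$ falls short of $\max_a\Phi_a(Q_t)$ by at most $6\eta\sqrt N/\alpha\le\rho/\alpha$. Also $J+1\le9ND/\eta$, so $3\rho/\alpha\le81D^4\sqrt\eta/\alpha\le\zeta$. Therefore
$$U_t[b_t]\le\Phi_{\hat a}(Q_t)+\zeta.$$

By homogeneity, $\Phi_a(Q_t)$ is the expectation of $(1-\gamma)r(x_{t+1})+\gamma U_t[b_{t+1}]$ given $\mathcal F_t$ and action $a$. It is nonnegative for every $a$, and $\hat a$ is chosen with probability at least $1-\zeta$. This proves the second claim. ∎

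## D Lower Bounds

Both families use the same hidden chain. It starts in state 0, moves to state 1 with probability $p$ at each step, and then stays there. Actions do not affect it. Let $\mathbb P_p$ be the law of the run, allowing $p=0$, and put $y_t=\mathbb P_p(s_{t+1}=1|h_t)$. If $\mathsf T$ is the transition matrix, then $\|v\|_M\le\|\mathsf Tv\|_1$ in both families.

### D.1 Proof of Theorem 3(a)

The observation equals the new state with probability $3/4$. The action is a guess of the observation, and a correct guess pays 1. The inverse of the observation matrix has $\ell_1$ operator norm 2, and there are two actions. So $\|q_1(v)\|_1\ge\|\mathsf Tv\|_1$, and Assumption 1 holds with $m=\alpha=1$.

Call $t$ an *alarm* if the algorithm, after $h_t$, guesses 1 with probability at least $1/2$. The expected rewards of the two guesses differ by $|y_t-1/2|$, and the myopic policy is optimal. An alarm with $y_t\le1/4$, or a non-alarm with $y_t\ge3/4$, thus loses at least $(1-\gamma)/8$ and is a mistake.

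Let $\lambda_t$ be the likelihood ratio of $h_t$ under $\mathbb P_p$ against $\mathbb P_0$. Then
$$1-y_t=(1-p)^{t+1}/\lambda_t,\qquad\lambda_{t+1}\le3\lambda_t.$$

Put $K=\lfloor\frac12\log\log T\rfloor$. Suppose that $\mathbb P_p(\mathrm{Mis}(T)\le K)\ge1/2$ for every $p\in[1/T,1/2]$. There are $I=\Omega(\log T)$ disjoint windows $[n,200n)$ with $n=200^j\lceil\sqrt T\rceil$ and $200n\le T$. Fix one, and let $p=1/(50n)$. We use two further events.

1. We have $y_t\le1/4$ for all $t\le n$. The process $y_t$ is a submartingale with $\mathbb E y_n\le(n+1)p$. By Doob's inequality, this event fails with probability at most $0.1$.
2. We have $\lambda_{200n-1}\ge4\cdot3^K$. Let $H$ be the event that at least half of the observations at times $199n,\dots,200n-1$ equal 1. Hoeffding's inequality gives $\mathbb P_0(H)\le e^{-n/8}$ and $\mathbb P_p(H^c)\le e^{-199/50}+e^{-n/8}$. The failure probability is at most $\mathbb P_p(H^c)+4\cdot3^K\mathbb P_0(H)$, which is below $0.05$ for large $T$.

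With $\mathbb P_p$-probability at least $1/3$, both events hold and there are at most $K$ mistakes. In that case every alarm before time $n$ is a mistake, so there are at most $K$ of them. Also $\lambda_n\le4/3$.

For $i=0,\dots,K$, consider the first time after $n$ at which $\lambda_t\ge4\cdot3^i$. At that time $\lambda_t<4\cdot3^{i+1}$, so these $K+1$ times are distinct. They all lie in the window and have $y_t\ge3/4$. At least one must be an alarm.

Let $E_n$ be the event that there are at most $K$ alarms before time $n$ and that the window contains an alarm with $\lambda_t\le12\cdot3^K$. We have shown that $\mathbb P_p(E_n)\ge1/3$. Changing measure at the first such alarm gives
$$\mathbb P_p(E_n)\le12\cdot3^K\,\mathbb P_0(E_n).$$

On any run, at most $K+1$ of the events $E_n$ occur, since each one adds an alarm before all later windows. Taking expectations under $\mathbb P_0$,
$$I\le36\cdot3^K(K+1).$$
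The right side is $o(\log T)$, a contradiction. ∎

### D.2 Proof of Theorem 3(b)

The action *wait* shows 0 and pays $1/2$. The action *look* shows the new state and pays its value. Then $\|q_1(v)\|_1\ge\|\mathsf Tv\|_1$, so again $m=\alpha=1$. Put $c=(1-\gamma)/8$, and suppose $p\le c(1-\gamma)$.

If $y_t\le c$, looking is an error. Under any policy, the expected reward $i$ steps after the look is at most $\frac12+\frac12(y_t+ip)$. So looking has value at most $\gamma/2+2c$, while always waiting has value $1/2$.

If $y_t\ge1-c$, waiting is an error. Its value is at most $1-(1-\gamma)/2$, while always looking has value at least $1-c$.

Let $R=2+\lceil c^{-1}\log(1/c)\rceil$. There are $I=\Omega(\log T/\log R)$ disjoint windows $[n,Rn)$ with $n=R^j\lceil\sqrt T\rceil$ and $Rn\le T$. Suppose that for every $p\in[1/T,1/2]$, with probability at least $1/2$, there are at most $K<\sqrt T$ errors before time $T$.

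Fix a window and let $p=c/n$. For large $T$, this lies in $[1/T,\,c(1-\gamma)]$. With probability at least $1/2-c\ge3/8$, there are at most $K$ errors and $s_n=0$. In that case every look chosen before time $n$ shows 0. Each is an error, because $y_t\le(t+1)p\le c$.

The algorithm must also choose a look in the window. Otherwise each of the window's last $n>K$ times would have $y_t\ge1-e^{-c(R-2)}\ge1-c$, and waiting at each of them would be an error.

Let $E_n$ be the event that at most $K$ looks are chosen before time $n$, all of them show 0, and a look is chosen in the window. We have shown that $\mathbb P_p(E_n)\ge3/8$. On $E_n$, all observations are 0 until the first look of the window is chosen. These observations are certain under $\mathbb P_0$, so $\mathbb P_0(E_n)\ge\mathbb P_p(E_n)$.

At most $K+1$ of the events $E_n$ occur on any run. Hence $K+1\ge3I/8$, which gives the bound $c_\gamma\log T$.

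For a deterministic algorithm, $V_t$ is at most the optimal value of the action it takes. Every error is therefore a mistake. ∎
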